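# A Complexity Dichotomy for the Optimal Bayesian Multi-Target Filter with Steady-State Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** The association probabilities of one scan can be approximated in polynomial time. We determine when this remains true for the optimal Bayesian filter, which conditions on all scans. Fix a linear Gaussian target model with no exponentially growing mode, whose Kalman filter is stable, controllable and in steady state. The input consists of the prior means of $K$ targets, the observations, the detection probability and a uniform false alarm rate. If the Kalman prediction of an observation uses at most one earlier observation, the likelihood and the association probabilities can be approximated in randomized polynomial time. For every other such model, approximating the likelihood within a factor $2^K$ is NP-hard, and the association probabilities of the latest scan have no fully polynomial additive approximation scheme unless NP = RP. The hardness is worst-case and uses an exponentially small false alarm or miss rate. It applies to the usual kinematic models with any nonsingular measurement noise, even on a line. It can hold where optimization is easy: for noisy random walks on a line without missed detections, one minimum cut gives the most probable association, yet the likelihood is NP-hard to approximate.

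## I. INTRODUCTION

A multi-target tracker must decide which observations belong to which targets. The optimal Bayesian filter averages over every association of every past scan. Joint probabilistic data association (JPDA) [2] averages only over the latest scan, and even that average is hard to compute exactly [3].

Oh and Sastry [1] proved that Markov chain Monte Carlo approximates the single-scan association probabilities in polynomial time. The natural next question is whether the optimal filter can be approximated as well. In [4], the sampler is extended to many scans, but the polynomial bound covers only one. Multiple hypothesis tracking [5], later samplers [6], [7] and variational methods [8] also address the multi-scan problem without such a bound.

The difficulty is usually attributed to the NP-hardness of multidimensional assignment [9]. That argument allows an arbitrary cost for each track, whereas a tracker obtains all its costs from one fixed Kalman filter. Hardness is also known for certain geometric assignment costs [10], and for hybrid Gaussian networks whose parameters are part of the input [11]. In the other direction, when observations form a Markov chain, the problem decomposes into matchings [12] or becomes a network flow [13]. To our knowledge, the complexity of approximating the filter has not been classified in terms of the target model.

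This paper gives such a classification for steady-state linear Gaussian models, under assumptions (A1)–(A3) below. Write the Kalman prediction of $y_t$ as $\sum_{j\ge1}\Phi_jy_{t-j}$ plus a term due to the prior mean. If at most one $\Phi_j$ is nonzero, the filter can be approximated in polynomial time. Otherwise approximation is NP-hard in the worst case, when the rates are part of the input.

The positive half is a direct combination of the flow formulation with the permanent algorithm of [14]. The main contribution is the negative half, which must work for every remaining model, including those with scalar observations or arbitrarily weak measurement noise.

A reduction that encodes a hard problem in the best association meets an obstacle here. We show that, for a noisy random walk on a line without missed detections, the best association can be found in polynomial time. Our reduction instead uses the sum over many nearly equivalent associations.

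Section II describes the model, and Section III recalls the permanent algorithm. Section IV presents the algorithm for the tractable models. The theorems are stated in Section V and applied in Section VI. Their proofs are in the Appendix.

## II. MULTI-SCAN DATA ASSOCIATION

There are $K$ independent targets. Each follows

$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,$$

where $x_t\in\mathbb R^{n_x}$ and $y_t\in\mathbb R^{n_y}$. The noises are independent, white and Gaussian, with zero means and possibly singular covariances $Q$ and $R$. Target $k$ starts from $x_1\sim\mathcal N(\mu_k,\Sigma)$.

The *model* $(A,C,Q,R,\Sigma)$ is fixed and has real algebraic entries. We assume the following throughout.

- **(A1)** The spectral radius of $A$ is at most 1.
- **(A2)** The Kalman filter is stable and in steady state. That is, $S=C\Sigma C^T+R$ is positive definite, the gain $G=A\Sigma C^TS^{-1}$ satisfies $\Sigma=A\Sigma A^T+Q-GSG^T$, and $F=A-GC$ has spectral radius less than 1.
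- **(A3)** The pair $(A,G)$ is controllable.

Put $\Phi_j=CF^{j-1}G$. The innovations of target $k$,

$$e_t=y_t-CF^{t-1}\mu_k-\sum_{j=1}^{t-1}\Phi_jy_{t-j},\tag{1}$$

are independent $\mathcal N(0,S)$ vectors [15]. We call the model *single-lag* if at most one of $\Phi_1,\Phi_2,\dots$ is nonzero.

As in [1], each target is detected in each scan with probability $p_d\in(0,1)$. False alarms are Poisson with uniform rate $\lambda_f>0$ on a region containing the observations.

An *association* $\omega=(\omega_1,\dots,\omega_K)$ of $T$ scans gives the targets disjoint sets of observations, at most one per scan for each target. Let $p_k(\omega_k)$ be the joint Gaussian density of the observations $\omega_k$ under target $k$. The posterior is

$$\pi(\omega)=\frac1Z\prod_{k=1}^K\zeta^{|\omega_k|}p_k(\omega_k),\qquad \zeta=\frac{p_d}{(1-p_d)\lambda_f}.\tag{2}$$

Up to an explicit factor, $Z$ is the likelihood of the data. The association probabilities are $\beta_{jk}=\pi(j\in\omega_k)$. For $j$ in scan $T$, these are the probabilities of the optimal filter.

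An association is *complete* if every target is detected in every scan. Let $Z_1$ be the sum of $\prod_kp_k(\omega_k)$ over complete associations. It replaces $Z$ when $p_d=1$.

An *instance* consists of rational means $\mu_k$, $T$ lists of rational observations, and a rational $\zeta>0$. Its *size* is its bit length plus the largest magnitude of a coordinate.

We will use the following bounds. By (1) and (A1), the covariance of $(y_1,\dots,y_T)$ has eigenvalues between a positive constant and $T^{O(1)}$. The same then holds for its marginal and conditional covariances. Hence all conditional means, log-densities and gradients of log-densities that occur in an instance are polynomially bounded in its size.

## III. APPROXIMATING THE PERMANENT

We use the following result of Jerrum, Sinclair and Vigoda.

**Theorem 1 ([14]).** Given a nonnegative rational matrix $X$ with positive permanent and $\epsilon,\eta\in(0,1)$, one can

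- estimate $\operatorname{per}X$ within ratio $1+\epsilon$ with probability at least $1-\eta$, and
- sample a permutation within total variation distance $\epsilon$ of the law proportional to $\prod_iX_{i,\sigma(i)}$,

in randomized time polynomial in the bit length of $X$, $1/\epsilon$ and $\log(1/\eta)$.

## IV. ALGORITHM FOR SINGLE-LAG MODELS

Suppose that $\Phi_j=0$ for all $j\ne d$. Then $CF^dF^jG=0$ for all $j\ge0$. By (A3), the pair $(F,G)$ is controllable, so $CF^d=0$. Equation (1) becomes

$$y_t=CF^{t-1}\mu_k+e_t\quad(t\le d),\qquad y_t=\Phi_dy_{t-d}+e_t\quad(t>d).\tag{3}$$

The residue classes of time modulo $d$ are thus independent Markov chains. Their transition densities do not depend on $k$.

**Algorithm 1.** For each residue class, do the following.

1. Form a square matrix $X$. Its rows are the targets and the observations of the class. Its columns are those observations and $K$ sinks.
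2. Set $X_{kj}=\zeta p_k(y^j)$ for a target $k$ and an observation $j$.
3. Set $X_{ij}=\zeta p(y^j\mid y^i)$ if observation $i$ is in an earlier scan than $j$.
4. Set $X_{jj}=1$, put 1 in every entry of each sink column, and put 0 elsewhere.
5. Apply Theorem 1. Read off the observations of each target by following the sampled permutation from its row to a sink.

## V. ANALYSIS

All models in this section satisfy (A1)–(A3).

**Theorem 2.** For a single-lag model, one can sample within total variation distance $\epsilon$ of $\pi$. With probability at least $1-\eta$, one can also estimate $Z$ within ratio $1+\epsilon$ and all $\beta_{jk}$ within additive error $\epsilon$. The time is polynomial in the size, $1/\epsilon$ and $\log(1/\eta)$.

Our main result is the converse.

**Theorem 3.** Fix any model that is not single-lag.

1. It is NP-hard to approximate $Z$, or $Z_1$, within a factor $2^K$.
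2. Unless NP = RP, no randomized algorithm estimates a given $\beta_{jk}$ of the last scan within additive error $\epsilon$, with probability $3/4$, in time polynomial in the size and $1/\epsilon$.

Both statements hold even when every $\mu_k$ is zero.

*Remark 1.* The reduction confines each target to its own lane. A lane contains two competing tracks, and the choice between them stores one bit. In certain other scans, all $K$ observations nearly coincide. Summing over the assignments of such a scan slightly penalizes the square of a weighted sum of the bits. Repetition turns these penalties into linear equations.

*Remark 2.* The hard instances for $Z$ and $\beta_{jk}$ have exponentially large $\zeta$, and their observations are atypical of the model. Theorem 3 makes no claim about polynomially bounded $\zeta$ or typical data. Large $\zeta$ alone does not cause the hardness, since Theorem 2 permits it.

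**Theorem 4.** Let $n_x=n_y=1$, $A=C=1$ and $Q,R>0$. A most probable complete association, if one exists, can be found in polynomial time by one minimum cut. Nevertheless, $Z_1$ is NP-hard to approximate within a factor $2^K$.

The algorithm combines a sorting argument familiar from Monge assignment problems [16] with the cut construction for ordered labels [17], [18].

## VI. EXAMPLES

*Exact observation of the state.* Let $C=I$, $R=0$ and $Q\succ0$, and let $A$ be invertible and satisfy (A1). Then $\Sigma=Q$, $G=A$ and $F=0$. Theorem 2 applies.

*Noisy observation.* Suppose that (A1)–(A3) hold, $A$ is invertible, $R\succ0$ and $C\ne0$. Then

$$\det F=\det A\,\det(S^{-1}R)\ne0 .$$

Thus $CF^d\neq0$ for every $d$, and by Section IV the model is not single-lag. Theorem 3 applies however small $R$ is.

This covers the steady-state random-walk, constant-velocity and constant-acceleration models in every dimension. For these, (A2) follows from observability and controllability from the process noise [15]. Condition (A3) is automatic, because an uncontrollable eigenvalue of $A$ would be an eigenvalue of $F$ of modulus 1.

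*Exact position and hidden velocity.* Take

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad C=(1\ \ 0),\quad Q=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad R=0,\quad \Sigma=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

Then $G=(2,1)^T$, $F^2=0$, $\Phi_1=2$ and $\Phi_2=-1$. This model is hard even without measurement noise.

## VII. CONCLUSIONS

Under (A1)–(A3), and assuming NP ≠ RP, the optimal multi-target filter can be approximated in worst-case polynomial time exactly when the model is single-lag. Finding the best association can be easy while summing over associations is hard. We have not classified the problem for bounded $\zeta$, or for scenes with neither false alarms nor missed detections.

## VIII. APPENDIX

### A. Proof of Theorem 2

By (3), the posterior is a product over residue classes. Within a class, the density of a track is the density of its first observation times the transition densities between its successive observations.

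Consider a permutation of positive weight in $X$. An observation that is not matched to itself has a predecessor and a successor. Times increase along these links, so it lies on a path from a target to a sink. The permutation therefore describes an association whose false alarms are the fixed observations.

Every association arises from exactly $K!$ permutations, each with its weight in (2). Hence $Z$ is the product of $\operatorname{per}X/K!$ over the classes.

By the bounds in Section II, the entries can be rounded to the required relative accuracy using polynomially many bits. Theorem 1 gives the sampler and the estimate of $Z$. Averaging independent samples and applying Hoeffding's inequality gives the $\beta_{jk}$. ∎

### B. Proof of Theorem 3

Set all $\mu_k=0$. Constants depend only on the model, and $c$ denotes a positive constant whose value may change.

Put $\Psi_0=I$ and $\Psi_j=-\Phi_j$. Define

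$$J_h=\sum_{j\ge0}\Psi_j^TS^{-1}\Psi_{j+h}\quad(h\ge0),\qquad J_{-h}=J_h^T,\qquad \Lambda_{tt'}=J_{t-t'} .$$

For a finitely supported sequence $y$, with $e_t=\sum_j\Psi_jy_{t-j}$, we have

$$y^T\Lambda y=\sum_te_t^TS^{-1}e_t.\tag{4}$$

Also $J_0\succeq S^{-1}$, and $J_h=C'F^{h-1}G$ for $h\geq 1$ and a fixed matrix $C'$. In particular, $\|J_h\|=O(\vartheta^{|h|})$ for some $\vartheta<1$. All these matrices lie in one fixed number field, where exact linear algebra takes polynomial time.

We need four lemmas.

**Lemma 1.** Suppose that the model is not single-lag and only finitely many $J_h$ are nonzero. Let $D$ be the largest index with $J_D\ne0$. Then $\Phi_j=0$ for $j>D$, and there are $0<d,d'<D$ with $J_d\ne0$ and $\Phi_{d'}\ne0$.

*Proof.* The rational function $\Psi(z)=\sum_j\Psi_jz^j$ has no pole in the closed unit disc. Its inverse $I+zC(I-zA)^{-1}G$ has none in the open disc, by (A1). Moreover,

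$$J(z):=\sum_hJ_hz^h=\Psi(1/z)^TS^{-1}\Psi(z).$$

Thus $\Psi(z)=S\Psi(1/z)^{-T}J(z)$ has no finite pole outside the disc and is $O(|z|^D)$ at infinity. It is therefore a polynomial of degree at most $D$. Since two of the $\Phi_j$ are nonzero, $d'$ exists.

Suppose that $J_d=0$ for all $0<d<D$. Then $J(\xi z)=J(z)$ for $\xi=e^{2\pi i/D}$, so

$$U(z):=\Psi(\xi z)\Psi(z)^{-1}=S\,\Psi(1/(\xi z))^{-T}\Psi(1/z)^TS^{-1}.$$

These two expressions show that $U$ has no pole inside or outside the unit circle, including at infinity. On the circle $U^*S^{-1}U=S^{-1}$, so it has no pole there either. Hence $U\equiv U(0)=I$. This forces $\Phi_{d'}=0$, a contradiction. ∎

**Carriers.** Let $\mathcal L$ be the set of nonnegative integers whose decimal digits are all 0 or 1. Its elements will label the lanes.

A nonzero difference of two labels has magnitude in $10^j[8/9,10/9]$ for some $j$. The ratio of two such magnitudes therefore avoids $(1/8,4/5)$. Consequently, for $\ell,\ell',\ell''\in\mathcal L$,

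$$\left|(\ell'-\ell)\pm\tfrac12(\ell''-\ell)\right|\ge0.3\max\{|\ell'-\ell|,|\ell''-\ell|\}.\tag{5}$$

A *carrier of length $n$* consists of disjoint sets $P,B,W$ of positive times of size $O(n)$, together with vectors $m_t$ for $t\in P\cup B$ and $u_t$ for $t\in B$. We call these times lane scans, bit scans and probe scans. The vectors are extended by zero to all other times.

For labels $\ell:P\cup B\to\mathcal L$, let $V(\ell)$ be the sum of $(\ell_t-\ell_{t'})^2$ over consecutive elements of $P\cup B$. Put

$$\mathcal D(\ell)=-\sum_{t<t'}m_t^T\Lambda_{tt'}m_{t'}\,(\ell_t-\ell_{t'})^2 .$$

We require the following, with constants independent of $n$.

- **(C0)** All times are $O(n)$, $|W|=n$, and each time in $B$ is within $O(1)$ of a time in $P$. All vectors have norm $O(1)$, and $|u_t|\ge c$ on $B$.
- **(C1)** For $t\in B$, the vector $m_t$ is a multiple of $u_t$, and $u_t^T(\Lambda m)_t=0$.
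- **(C2)** $\mathcal D(\ell)\ge cV(\ell)$ for all labels $\ell$.
- **(C3)** For all $h\in\{1,2\}^B$ and all nonconstant $s\in\{\pm1\}^B$,
$$\sum_{t,t'\in B}u_t^T\Lambda_{tt'}u_{t'}\,h_th_{t'}(s_ts_{t'}-1)\ge c.$$
- **(C4)** $|(\Lambda u)_\tau|\ge c$ for $\tau\in W$.

Both constructions below follow one scheme. Choose vectors $v_t$ for $t\in P\cup B$ and scalars $g_t$ for $t\in P$. Define

$$\lambda_{tt'}=v_t^T\Lambda_{tt'}v_{t'},\qquad M=\lambda_{BB},\qquad \Theta=\lambda_{PP}-\lambda_{PB}M^{-1}\lambda_{BP}.$$

Set $g_B=-M^{-1}\lambda_{BP}g_P$ and $m_t=g_tv_t$, and take $u_t$ parallel to $v_t$. Then (C1) holds.

Writing $\ell m$ for the sequence $(\ell_tm_t)$, expansion and (C1) give

$$(\ell m)^T\Lambda(\ell m)=\sum_{t\in P}\ell_t^2\,m_t^T(\Lambda m)_t+\mathcal D(\ell).\tag{6}$$

Completing the square in the $B$ coordinates then gives

$$\mathcal D(\ell)=\mathcal D_P(\ell)+f^TM^{-1}f,\tag{7}$$

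where

$$\mathcal D_P(\ell)=-\sum_{t<t'\text{ in }P}\Theta_{tt'}g_tg_{t'}(\ell_t-\ell_{t'})^2,\qquad f_t=\sum_{t'}\lambda_{tt'}g_{t'}(\ell_{t'}-\ell_t)\quad(t\in B).$$

**Lemma 2.** If infinitely many $J_h$ are nonzero, carriers of every length can be constructed in polynomial time.

*Proof.* We choose two constants $d$ and $r$. Until they are fixed, implied constants do not depend on them.

*Spacing.* Fix $d_0\ge1$ with $J_{d_0}\ne0$. The series $\sum_{h\ge1}J_hz^h$ is rational and is not a polynomial. Hence $\rho=\limsup\|J_h\|^{1/h}$ lies in $(0,1)$.

Choose a large $d>\max(d_0,n_x)$ such that $\theta:=\|J_d\|\ge\rho^{1.05d}$ and $\|J_h\|\le\rho^{0.95h}$ for all $h\ge d$. Then $\theta$ can be made arbitrarily small, and

$$\|J_{hd}\|\le\theta^{0.9h}\qquad(h\ge1).$$

Since $d>n_x$, the nilpotent part of $F$ does not contribute to $(J_{rd})_{r\ge1}$. This sequence therefore obeys a linear recurrence that can be run backwards. As $J_d\ne0$, infinitely many of its terms are nonzero.

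The numbers $\|J_{rd}\|\vartheta^{-rd/2}$ tend to zero. So there are arbitrarily large $r$ at which this number is positive and at least as large as all later ones. For such an $r\ge3$,

$$\|J_{hrd}\|\le\vartheta^{(h-1)rd/2}\|J_{rd}\|\qquad(h\ge1).\tag{8}$$

Use the times $id$ for $1\le i<(n+1)r$, and index them by $i$. Put the multiples of $r$ in $B$ and the other indices in $P$. Let $W$ consist of the times $id+d_0$ with $i\in B$.

*Directions.* By compactness, there are $\kappa>0$ and a finite set of rational unit vectors, depending only on $n_y$, with the following property. For any five vectors $z$, some $v$ in the set satisfies $|v^Tz|\ge\kappa|z|$ for all five. We can thus choose the $v_i$ successively so that

$$|Jv_i|\ge\kappa\|J\|\quad\text{for }J\in\{J_{d_0},J_d,J_{rd}\},$$

$$|\lambda_{i,i-1}|\ge\kappa^2\theta,\qquad |\lambda_{i,i-r}|\ge\kappa^2\|J_{rd}\|.$$

Take $u_i=\pm v_i$ on $B$, with signs making $u_{i+r}^TJ_{rd}u_i<0$. In (C3), each sign change contributes at least $4\kappa^2\|J_{rd}\|$ through consecutive pairs. The other pairs subtract at most $16\sum_{h\ge2}h\|J_{hrd}\|$ per sign change. By (8), condition (C3) holds for large $r$. So does (C4), because

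$$(\Lambda u)_{id+d_0}=J_{d_0}u_i+O(\vartheta^{rd-d_0}).$$

*Amplitudes.* For $i\in B$, set $|g_{i+1}|=|\lambda_{i,i-1}|/(2|\lambda_{i,i+1}|)$. Elsewhere on $P$, set $|g_i|=1$. Choose the signs successively so that $\Theta_{ij}g_ig_j\le0$ for consecutive elements $i,j$ of $P$.

The norm $\|X\|_*=\sum_h\theta^{-0.8|h|}\sup_{i-j=h}|X_{ij}|$ is submultiplicative. The off-diagonal part of $\lambda$ has norm $O(\theta^{0.1})$, and the diagonal entries lie between positive constants. A Neumann series gives $\|M^{-1}\|_*=O(1)$. It follows that $g$ is bounded, which completes (C0), and that

$$|\Theta_{ij}|=O(\theta^{0.8|i-j|}),\qquad \Theta_{ij}=\lambda_{ij}+O(\theta^{1.8}).$$

*Condition (C2).* Split $V=V_1+V_2$, where $V_1$ contains the adjacent pairs with both indices in $P$. The terms of $\mathcal D_P$ are of four kinds.

- Adjacent pairs contribute at least $c\theta V_1$.
- Pairs at distance two around an index of $P$ contribute at least $-O(\theta^{1.6})V_1$.
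- Pairs at distance two around an index of $B$ contribute a nonnegative amount.
- All other pairs contribute at least $-O(\sum_{h\ge3}h^2\theta^{0.8h})V=-O(\theta^{2.4})V$, by Cauchy–Schwarz.

For $i\in B$, the two nearest terms of $f_i$ sum to

$$\lambda_{i,i-1}g_{i-1}\left[(\ell_{i-1}-\ell_i)\pm\tfrac12(\ell_{i+1}-\ell_i)\right].$$

The remaining terms form a vector of squared norm $O(\theta^{3.6})V$. Since $M^{-1}\succeq cI$, inequality (5) gives

$$f^TM^{-1}f\ge c\theta^2V_2-O(\theta^{3.6})V.$$

By (7), $\mathcal D\ge c\theta^2V$ once $\theta$ is small enough. ∎

**Lemma 3.** If the model is not single-lag and only finitely many $J_h$ are nonzero, carriers of every length can be constructed in polynomial time.

*Proof.* Take $D,d,d'$ from Lemma 1. Choose rational vectors $v,v'$ for which

$$v'^TJ_Dv,\quad v^TJ_Dv',\quad v'^TJ_dv,\quad \Phi_{d'}v,\quad \Phi_{d'}v'$$

are all nonzero. Each requirement excludes only a proper algebraic subset.

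*The bit scans.* Call the time $iD$ site $i$. Set $v_i=\pm v$ at even sites and $v_i=\pm v'$ at odd sites, with signs making $v_{i+1}^TJ_Dv_i<0$. These vectors have period four.

On the set of all sites, $M$ is a tridiagonal matrix of period two with negative off-diagonal entries. If $y_{iD}=x_iv_i$ and $y$ vanishes elsewhere, then $e_{iD+d'}=-x_i\Phi_{d'}v_i$. Thus (4) gives $M\succeq cI$.

We use the standard form of the inverse of such a Jacobi matrix [19]. There are $\rho\in(0,1)$ and positive solutions $\phi^\pm$ of $M\phi=0$ with

$$\phi^\pm_{i+2}=\rho^{\mp2}\phi_i^\pm,\qquad (M^{-1})_{ij}=\phi_i^+\phi_j^-\quad(i\le j).$$

On a long finite interval, the same formula holds with the solutions $\tilde\phi^+$ and $\tilde\phi^-$ that vanish just beyond its left and right ends, respectively. They are obtained by subtracting a multiple of $\phi^\mp$ from $\phi^\pm$ and normalizing. Hence $\tilde\phi^\pm/\phi^\pm$ lies between positive constants, and equals $1+O(\rho^{2q})$ at distance at least $q$ from the ends.

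*A pair of lane scans.* A time $\sigma$ not divisible by $D$, equipped with a vector $v_\sigma$, has coupling $b_i^\sigma=v_\sigma^T\Lambda_{\sigma,iD}v_i$ to site $i$. This coupling is supported on the two neighboring sites. We claim that for each $\phi\in\{\phi^+,\phi^-\}$, some choice gives $\langle b^\sigma,\phi\rangle\ne0$.

Otherwise, put $z_i=\phi_iv_i$. The times congruent to $d$ and $-d$ give

$$J_dz_i=-J_{D-d}^Tz_{i+1},\qquad J_{D-d}z_j=-J_d^Tz_{j+1}.$$

Together these imply $z_j^TJ_dz_i=z_{j+1}^TJ_dz_{i+1}$. Since $z_i$ tends to zero in one direction, $z_1^TJ_dz_0=0$. This contradicts the choice of $v,v'$ and proves the claim.

Translating by multiples of $4D$ and changing a sign if needed, choose $\sigma$ and a much later $\sigma'$ with

$$\langle b^\sigma,\phi^+\rangle\langle b^{\sigma'},\phi^-\rangle>0.$$

Put $b=b^\sigma+b^{\sigma'}$. As $\sigma'$ moves right, $\langle b^{\sigma'},\phi^+\rangle$ either is always zero or grows without bound. Meanwhile $\langle b^{\sigma'},\phi^-\rangle$ is nonzero and tends to zero. We can therefore fix the pair so that both $\langle b,\phi^+\rangle$ and $\langle b,\phi^-\rangle$ are nonzero.

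*The carrier.* Let $q$ be a large constant multiple of four. Let $P$ consist of $n+1$ copies of the pair, spaced $q$ sites apart. On copy $j$ put $g=\varepsilon_j\in\{\pm1\}$, where

$$\varepsilon_j\varepsilon_{j+1}\langle b,\phi^+\rangle\langle b,\phi^-\rangle>0.$$

Let $B$ contain all sites from $q$ before the first copy to $q$ after the last, and restrict $M$ to $B$.

For $\sigma<\tau$ in $P$, the coefficient of $(\ell_\sigma-\ell_\tau)^2$ in $\mathcal D_P$ is

$$g_\sigma g_\tau\langle b^\sigma,\tilde\phi^+\rangle\langle b^\tau,\tilde\phi^-\rangle .$$

Within a copy, this is at least $c$. Between copies $j$ and $j'$, it is $O(\rho^{q|j-j'|})$. The four coefficients between neighboring copies sum to at least $c\rho^q$. These constants do not depend on $q$.

Let $V_{\rm in}$ and $V_{\rm out}$ be the sums of squared consecutive differences on $P$ within and between copies. Put $V_P=V_{\rm in}+V_{\rm out}$. For large $q$,

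$$\mathcal D_P\ge cV_{\rm in}+c\rho^qV_{\rm out}-O(\rho^q)\left(V_{\rm in}+\sqrt{V_{\rm in}V_{\rm out}}\right)-O(\rho^{2q})V_P\ge c\rho^qV_P .$$

At a site $i\in B$,

$$-g_i=\tilde\phi_i^-\sum_{\sigma<iD}g_\sigma\langle b^\sigma,\tilde\phi^+\rangle+\tilde\phi_i^+\sum_{\sigma>iD}g_\sigma\langle b^\sigma,\tilde\phi^-\rangle .$$

For large $q$, each nonempty sum is dominated by the nearest copy, or by the nearest member of the copy if $i$ lies inside one. By our choices of sign, the two sums have the same sign when both are nonempty. Now fix $q$. Then $|g_i|$ lies between positive constants independent of $n$.

Let $p(i)$ be a nearest time in $P$. We have

$$(M^{-1}f)_i=g_i(\ell_i-\ell_{p(i)})+\sum_{\sigma\in P}g_\sigma(M^{-1}b^\sigma)_i(\ell_\sigma-\ell_{p(i)}).$$

By exponential decay, the last sums form a vector of squared norm $O(V_P)$. Therefore

$$V=O\Big(V_P+\sum_{i\in B}(\ell_i-\ell_{p(i)})^2\Big)=O(V_P+f^TM^{-1}f)=O(\mathcal D),$$

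which is (C2).

Finally, choose an even site $i$ near the middle of each gap between copies, and put $iD+d$ in $W$. Take $u=v$ on $B$, except that $u_i$ may be doubled at these sites. Then

$$(\Lambda u)_{iD+d}=J_du_i+J_{D-d}^Tu_{i+1}.$$

One of the choices $u_i\in\{v_i,2v_i\}$ gives this vector norm at least $|J_dv|/2$, which proves (C4). Condition (C3) holds because only consecutive sites interact, with coefficients at most $-c$. Condition (C0) holds by construction. ∎

**Storing bits.** Let $\mathcal L_K$ consist of the $K$ smallest elements of $\mathcal L$. They are at most $K^4$. Fix a carrier and numbers $H(t,\ell)\in\{1,2\}$. For labels $\ell_t\in\mathcal L_K$ on $P\cup B$ and signs $s_t$ on $B$, define the path

$$y_t=L\ell_tm_t+s_tH(t,\ell_t)u_t.\tag{9}$$

It vanishes outside $P\cup B$. Call it *straight* if both $\ell_t$ and $s_t$ are constant.

**Lemma 4.** For a sufficiently large constant $L$, there are functions $\varphi_t:\mathcal L_K\to\mathbb R$ such that

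$$y^T\Lambda y-\sum_{t\in P}\varphi_t(\ell_t)$$

is zero for straight paths and at least $c$ for all other paths (9).

*Proof.* Expand $y^T\Lambda y$ into three terms. By (6) and (C2), the term in $L^2$ is a sum of functions of single labels on $P$, plus at least $cL^2V$.

By (C1), the mixed term equals

$$2L\sum_{t\in B}s_tH(t,\ell_t)\sum_{t'}u_t^T\Lambda_{tt'}m_{t'}(\ell_{t'}-\ell_t).$$

This is $O(LV)$, because $\Lambda$ decays exponentially and the labels are integers.

By (C3), the last term is at least

$$c\,\mathbf 1[s\text{ is not constant}]+\sum_{t,t'\in B}u_t^T\Lambda_{tt'}u_{t'}H(t,\ell_t)H(t',\ell_{t'}).$$

Replace both labels in each summand by $\ell_{p(t)}$, where $p(t)$ is a nearest time in $P$. A summand changes only if the labels change on the interval spanned by $t,t',p(t)$. By (C0) and exponential decay, the total change is $O(V)$. The result is again a sum of functions of single labels on $P$.

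Collect all these functions into the $\varphi_t$. The remainder is at least

$$(cL^2-O(L))V+c\,\mathbf 1[s\text{ is not constant}],$$

and it vanishes for straight paths. ∎

We now prove Theorem 3.

**Step 1: the source problem.** Positive one-in-three satisfiability is NP-complete [20, LO4]. Represent its variables by signs, and add a sign $s_0$. Up to changing all signs, a solution is a sign vector satisfying $s_x+s_y+s_z+s_0=0$ for every clause $\{x,y,z\}$.

Double the number of signs by adding unconstrained ones. We may then also require that all signs sum to zero. Add this last equation to each clause equation.

It is thus NP-hard to decide, for a matrix $H\in\{1,2\}^{E\times K}$, whether $Hs=0$ has a solution $s\in\{\pm1\}^K$. We may assume that $K$ is large, and we index the columns by $\mathcal L_K$.

**Step 2: the observations.** Put $\delta=1/(EK^{10})$ and $n=\lceil c_0K^4/\delta^2\rceil$, where $c_0$ is a large constant. By Lemma 2 or 3, construct a carrier of length $3nE$.

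Divide time into $E$ consecutive intervals, each containing $3n$ times of $W$. In interval $e$, set $H(t,\ell)=H_{e\ell}$ and call the middle $n$ times of $W$ *active*. For each active $\tau$, use (C4) to choose a coordinate vector $z_\tau$ such that $\kappa_\tau=z_\tau^T(\Lambda u)_\tau$ satisfies $|\kappa_\tau|\ge c$.

Let $b^\ell_t=H(t,\ell)u_t$ and $\mathcal E_\ell=(b^\ell)^T\Lambda b^\ell$. The first nonzero innovation in (4) shows that $\mathcal E_\ell\ge c$.

We will choose a large scale $a$ and small shifts $\eta_\ell$. The scans are as follows.

| Time | Observations |
|---|---|
| $t\in P$ | $aL\ell m_t$ for $\ell\in\mathcal L_K$ |
| $t\in B$ | $aL\ell m_t+a(s+\eta_\ell)b^\ell_t$ for $\ell\in\mathcal L_K$ and $s=\pm1$ |
| active $\tau$ | $\delta z_\tau/a$, $-\delta z_\tau/a$, and $K-2$ copies of 0 |
| all other times | $K$ copies of 0 |

The instance ends $n$ scans after the carrier. Since $a$ will be polynomial in $n$, the innovations after time $T$ contribute $o(1)$ to (4), even when summed over the targets. Up to an explicit common factor and a factor $1+o(1)$, a complete association with paths $y^1,\dots,y^K$ therefore has weight

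$$\exp\Big(-\tfrac12\sum_k(y^k)^T\Lambda y^k\Big).$$

**Step 3: straight associations.** Call a complete association straight if every target keeps one label and one sign. The scans in $P$ force distinct labels. Such an association therefore determines a sign vector $s=(s_\ell)$.

With its active observations replaced by zero, the path in lane $\ell$ is $a[L\ell m+(s_\ell+\eta_\ell)b^\ell]$. By (C1), its log-weight is a constant minus $a^2\eta_\ell\mathcal E_\ell s_\ell$.

Now restore the active observations. Terms quadratic in them total $O(nE\delta^2/a^2)$. Their interactions with the shifts total $O(nE\delta\max_\ell|\eta_\ell|)$. Both will be $O(1)$. Up to a bounded factor, the sum over assignments of the active scans thus factorizes.

An active time $\tau$ in interval $e$ is at distance at least $n$ from the other intervals. Hence $z_\tau^T(\Lambda b^\ell)_\tau=\kappa_\tau H_{e\ell}+O(\vartheta^n)$. These errors also total $O(1)$. The factor belonging to $\tau$ is therefore

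$$(K-2)!\sum_{\ell\ne\ell'}e^{-\delta(h_\ell-h_{\ell'})},\qquad h_\ell=L\ell\,z_\tau^T(\Lambda m)_\tau+\kappa_\tau H_{e\ell}s_\ell .$$

Here $h_\ell=O(K^4)$. The difference $h_\ell-h_{\ell'}$ is symmetric over ordered pairs, so odd powers of $\delta$ vanish. The logarithm of the factor is

$$\log K!+\frac{\delta^2}{K(K-1)}\Big(K\sum_\ell h_\ell^2-\Big(\sum_\ell h_\ell\Big)^2\Big)+O(\delta^4K^{16}).$$

Since $s_\ell^2=1$, the main terms equal an explicit affine function of $s$ minus

$$\frac{\delta^2\kappa_\tau^2}{K(K-1)}\,(Hs)_e^2.\tag{10}$$

The errors over all active scans total $O(nE\delta^4K^{16})=O(1)$.

Let $\chi_\ell$ be the total coefficient of $s_\ell$ in these affine functions. It is polynomially bounded and does not depend on $a$. Choose

$$\eta_\ell=\chi_\ell/(a^2\mathcal E_\ell).$$

This cancels every linear term. By (10) and the choice of $n$, the total weight of straight associations is

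$$e^{O(1)}Z_0\sum_{s\in\{\pm1\}^K}\exp\Big(-\sum_{e=1}^E\gamma_e(Hs)_e^2\Big),\qquad\gamma_e\ge K^2.\tag{11}$$

Here $Z_0$ collects the explicit factors that do not depend on $s$. Its logarithm can be computed to constant accuracy in polynomial time.

**Step 4: all other associations.** First omit the shifts, and replace the active observations by zero. Every target in a complete association then follows $a$ times a path (9).

Each scan in $P$ uses every label exactly once. The sum of the functions $\varphi_t$ over all targets is therefore the same for every complete association. By Lemma 4, an association that is not straight loses at least $ca^2$ in log-weight against every straight one.

The omitted displacements have size at most $\operatorname{poly}(n)/a$, and the observations have size at most $a\operatorname{poly}(n)$. Restoring the displacements changes any log-weight by at most $\operatorname{poly}(n)$, uniformly in $a\ge1$. There are at most $(2K)^{KT}$ complete associations.

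We can thus choose a polynomially large $a$ so that the associations that are not straight together weigh less than any straight one. This choice can also meet the two requirements left in Step 3. Formula (11) then holds for $Z_1$.

If $Hs=0$ is solvable, $Z_1\ge cZ_0$. Otherwise $Z_1=O(2^Ke^{-K^2})Z_0$. An approximation within a factor $2^K$ distinguishes these cases.

By the gradient bound in Section II, we can round the observations to distinct rational points of polynomial bit length while changing $\log Z_1$ by at most 1.

Finally, incomplete associations contribute at most $\zeta^{KT-1}(O(K))^{KT}$ to $Z$ when $\zeta\ge1$. Also $\log Z_1\ge-\operatorname{poly}(n)$. A value of $\zeta$ with polynomially many bits therefore gives

$$\zeta^{KT}Z_1\le Z\le2\zeta^{KT}Z_1.$$

This proves part 1.

**Step 5: the filtering probabilities.** We show that the algorithm excluded in part 2 would approximate $Z$. Append an observation $j$, located at $y$, to the last scan of data $Y$. The probability that it is a false alarm is

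$$q=1-\sum_k\beta_{jk}=\frac{Z(Y)}{Z(Y\cup\{j\})}.\tag{12}$$

Additive estimates give relative estimates of this ratio whenever $q\ge1/3$. There are two situations in which this bound holds.

First, suppose that $y$ lies at a sufficiently large polynomial distance from the origin. By Section II, $\zeta$ times its conditional density given any earlier track is then at most $1/K$. Deleting $j$ from the associations that use it gives $1-q\le q$.

Second, suppose that the scan already has $2K$ observations within a sufficiently small inverse-polynomial distance $\alpha$ of $y$. Replacing $j$ by one of them changes a weight by at most a factor 2. An association using $j$ allows at least $K+1$ such replacements. Each resulting association has at most $K$ preimages. Hence $(K+1)(1-q)/2\le Kq$, and $q\ge1/3$.

We can now insert an arbitrary observation using only these two situations.

1. Insert $2K$ copies of a distant point, one at a time.
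2. Move this group toward the desired location in steps of length at most $\alpha$. At each step, insert $2K$ new copies and then delete the old ones.
3. Insert the desired observation.
4. Move the group back and delete it.

Every operation multiplies $Z$ by a ratio (12) that is at least $1/3$, or by its inverse.

An empty final scan does not change $Z$. Starting from $Z=1$, we can therefore build the entire instance in chronological order with polynomially many such operations. All intermediate instances have polynomial size.

Estimate each ratio to inverse-polynomial accuracy, using medians to reduce the failure probability. The product approximates $Z$ within a factor 2 with high probability. Part 1 gives NP ⊆ BPP, and hence NP = RP. ∎

### C. Proof of Theorem 4

Hardness follows from Theorem 3 and the second example in Section VI. It remains to give the algorithm.

Let $\Omega$ be the precision matrix of $(x_1,\dots,x_T)$. It is positive definite and has nonpositive off-diagonal entries. Moreover, $\Omega\mathbf 1=(1/\Sigma,0,\dots,0)^T$. The matrix $(I+R\Omega)^{-1}$ is therefore entrywise nonnegative.

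The precision matrix of the observations is

$$\Xi=(I+R\Omega)^{-1}\Omega=R^{-1}\big[I-(I+R\Omega)^{-1}\big].$$

Thus $\Xi_{tt'}\le0$ for $t\ne t'$, and $\Xi\mathbf 1\ge0$. A most probable complete association minimizes

$$\sum_k\Big[\tfrac12(y^k)^T\Xi y^k-\mu_k(\Xi\mathbf 1)^Ty^k\Big].\tag{13}$$

Order the targets so that $\mu_1\le\dots\le\mu_K$. In every scan, reassign the selected observations to them in increasing order. The diagonal terms of (13) do not change. By the rearrangement inequality, none of the other sums over $k$ increases. We may therefore restrict attention to ordered associations.

Sort each scan, and let $z_{ktj}\in\{0,1\}$ indicate that target $k$ takes an observation of rank at least $j$ in scan $t$. If that scan has $N_t$ observations, the ordered associations are described by

$$z_{kt1}=1,\qquad z_{k,t,N_t+1}=0,\qquad z_{k,t,j+1}\le z_{ktj},\qquad z_{ktj}\le z_{k+1,t,j+1}.$$

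On this set, any function of one $y_t^k$ is affine in the $z_{ktj}$. The value $y_t^k$ itself has nonnegative coefficients on the free variables. Hence (13) is a quadratic function of binary variables whose quadratic coefficients are nonpositive.

Each constraint $z\le z'$ can be imposed by adding a large multiple of $z(1-z')$, which preserves this property. Such a function is minimized by one minimum cut [17]. The network has polynomial size, and its capacities lie in a fixed number field. ∎
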